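# Benign Interpolation with a Fixed Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridgeless kernel regression fits noisy data exactly, and in fixed dimension it is inconsistent for the kernels in common use. The known remedies change the kernel with the sample size. This work determines which *fixed* kernels are consistent. For continuous invariant kernels on spheres, tori and other compact homogeneous spaces, we prove that consistency holds if and only if the eigenvalues satisfy $k\lambda_k/\sum_{j>k}\lambda_j\to0$. No Gaussian design or feature independence is assumed. For the kernels of wide neural networks, the criterion says that the kernel varies slowly at the diagonal, whatever the dimension. We also obtain the exact asymptotic risk for regularly varying spectra, and show that no fixed kernel attains the rate $(\log n)^{-1-\delta}$. Finally, we give one continuous activation function for which a two-layer network of width $n\log^2n$, with its output layer trained to zero loss, is Bayes consistent in every dimension and for every input distribution of positive correlation dimension.

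## 1 Introduction

A predictor that reproduces every noisy label is traditionally expected to generalize poorly. Experiments with kernel machines and wide networks show that it need not (Belkin, Ma and Mandal, 2018). For local averaging, consistent interpolation is possible without any tuning parameter: the Hilbert kernel estimate of Devroye, Györfi and Krzyżak (1998) is an example. It is natural to ask whether minimum-norm interpolation, which is what gradient descent computes in the kernel regime, can do the same.

In fixed dimension, the rigorous answers for standard kernels are negative. Rakhlin and Zhai (2019) proved inconsistency for the Laplace kernel. Buchholz (2022), Beaglehole, Belkin and Pandit (2023) and Haas et al. (2023) extended it to Sobolev kernels, certain periodic kernels and the ReLU neural tangent kernel (NTK). Positive results let the kernel depend on $n$, as in the bi-level example of McRae et al. (2022) and the spiky-smooth kernels of Haas et al. (2023). Radhakrishnan, Belkin and Uhler (2023) obtained consistent classifiers from networks of infinite width and depth, with an activation chosen according to the dimension. They asked whether finite interpolating networks can be Bayes optimal, and with which activation.

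A second line of work suggests an answer. For independent sub-Gaussian features, Bartlett et al. (2020) characterized benign overfitting and showed that the spectrum $1/(k\log^{1+a}k)$ is benign. Treating kernel eigenfunctions as Gaussian variables, Mallinar et al. (2022) predicted the same for kernels, and Zhou et al. (2024) derived the criterion

$$\rho_k:=\frac{k\lambda_k}{\Lambda_k}\to0,\qquad\text{where }\Lambda_k=\sum_{j>k}\lambda_j.\tag{1}$$

However, in fixed dimension all eigenfunctions depend on the same few coordinates, so they are far from independent. Barzilai and Shamir (2024) gave bounds that avoid this assumption, and discussed the spectrum above. Their upper and lower eigenvalue bounds differ by a logarithmic factor. Such a loss matters here, because the risk itself is of order $1/\log n$.

In this work, we prove that (1) is necessary and sufficient for all invariant kernels (Theorem 1). For network kernels it becomes a dimension-free condition at the diagonal (Corollary 2). We then compute the risk, including its constant (Theorem 3), and construct a consistent interpolating network of finite, nearly linear width (Theorem 4). To our knowledge, these are the first proofs that ridgeless regression with a fixed continuous kernel can be consistent for such input distributions.

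The consistent kernels are not Hölder continuous of any order. We do not propose them for practical use. They show what interpolation requires when nothing is tuned to the sample size.

## 2 Interpolation in Kernel Algorithms

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d., with $X\sim P$ and $\eta(x)=\mathbb E(Y\mid X=x)$. Let $K$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$, and let $K_n$ be its Gram matrix at $X_1,\dots,X_n$. The interpolant of minimum $\mathcal H$-norm is

$$\widehat\eta_n(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W(x)=K_n^{-1}\big(K(x,X_i)\big)_{i\le n}.$$

We measure its performance by

$$\mathrm{MSE}(n)=\mathbb E\big(\widehat\eta_n(X)-\eta(X)\big)^2,\qquad V_n=\mathbb E\sum_{i=1}^nW_i(X)^2.$$

If the noise has constant conditional variance $\sigma^2$, it contributes exactly $\sigma^2V_n$ to the MSE.

A positive function $L$ is *regularly varying* with index $\alpha$ if $L(tx)/L(x)\to t^\alpha$ as $x\to\infty$, for every $t>0$. It is *slowly varying* if $\alpha=0$. Sequences are treated through integer parts, and functions near zero through $x\mapsto1/x$.

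## 3 Characterization of Benign Interpolation

### 3.1 Model Assumptions

- **A.1** $\mathcal X$ is a compact metric space with a probability measure $\nu$ of full support. The kernel $K$ is continuous, and $K_n$ is almost surely invertible for every $n$. We write its Mercer expansion in $L^2(\nu)$ as $K(x,y)=\sum_j\lambda_je_j(x)e_j(y)$, with $\lambda_1\ge\lambda_2\ge\dots>0$.
- **A.2** For each eigenvalue $\lambda$, the function $\sum_{j:\lambda_j=\lambda}e_j(x)^2$ is constant.
- **A.3** $P$ has a density $f$ with respect to $\nu$, and $0<f_{\min}\le f\le f_{\max}<\infty$.

Invertibility only says that arbitrary labels can be interpolated. Assumption A.2 holds whenever a compact group acts transitively on $\mathcal X$ and preserves $\nu$ and $K$, since the function in question is then invariant. This covers all dot-product kernels on spheres and all translation-invariant kernels on tori. No decay rate or regularity of the spectrum is required.

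### 3.2 Main Theorem

**Theorem 1.** *Under A.1 to A.3, the following are equivalent.*

*(a) $\mathrm{MSE}(n)\to0$ whenever $\eta\in\mathcal H$ and $\mathrm{Var}(Y\mid X)$ is bounded.*

*(b) $\widehat\eta_n(X)-\eta(X)\to0$ in probability for at least one model $Y=\eta(X)+\epsilon$ in which $\epsilon$ is independent of $X$ and has positive finite variance.*

*(c) $k\lambda_k/\Lambda_k\to0$.*

The proof is in Section B. Condition (c) holds exactly when $\Lambda_k$ is slowly varying, because

$$k\lambda_{2k}\le\Lambda_k-\Lambda_{2k}\le k\lambda_k.$$

On the sphere $\mathbb S^d$, the covariance and tangent kernels of wide fully connected networks have the form $K(x,y)=\kappa(x^\top y)$, where $\kappa(z)=\sum_mb_mz^m$, $b_m\ge0$ and $\sum_mb_m<\infty$. For these kernels no eigenvalue computation is needed.

**Corollary 2.** *Let $\kappa$ be as above, with infinitely many $b_m>0$. Let $d\ge1$, let $\nu$ be uniform on $\mathbb S^d$, and assume A.3. Put $\omega(t)=\kappa(1)-\kappa(1-t)$. Then (a) to (c) hold if and only if*

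$$\frac{\omega(2t)}{\omega(t)}\to1\qquad\text{as }t\downarrow0.$$

*In that case $\Lambda_k\sim\omega(k^{-2/d})$.*

The proof is in Section C. In particular, a given $\kappa$ is consistent either in all dimensions or in none.

**Remark 1.** Suppose that (c) holds and $\inf_k\Lambda_{k^2}/\Lambda_k>0$, as in all consistent examples below. Then $\widehat\eta_n(X)-\eta(X)\to0$ in probability whenever $\mathbb EY^2<\infty$ and $\eta$ lies in the $L^2(P)$ closure of $\mathcal H$. This is proved at the end of Section E.

### 3.3 Exact Risk

The next theorem limits how fast the noise can be averaged out, and gives the exact rate for regular spectra.

**Theorem 3.** *Assume A.1 to A.3.*

*(i) For every such kernel, $\sum_nV_n/n=\infty$.*

*(ii) Suppose that $P=\nu$ and that $\lambda_k$ is regularly varying with index $-1$. Let $k_n=\#\{j:\lambda_j>\Lambda_n/n\}$. If $\eta\in\mathcal H$ and $\mathrm{Var}(Y\mid X)=\sigma^2>0$, then*

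$$\mathrm{MSE}(n)=(1+o(1))\,\sigma^2\,\frac{k_n}{n}.$$

The proof is in Section D. Part (i) excludes the rate $O((\log n)^{-1-\delta})$ for every $\delta>0$. Polynomial rates therefore require a kernel that changes with $n$.

### 3.4 Connection with Finite Neural Networks

We now let the inputs lie in $\mathbb R^d$ and drop A.1 to A.3. Consider the bounded continuous activation

$$\psi(u)=\sqrt2\sum_{j\ge1}j^{-2}\cos(m_ju),\qquad m_j=2^{2^j},$$

and the network $x\mapsto\sum_{r=1}^N\alpha_r\psi(w_r^\top x+\beta_r)$. The hidden parameters $w_r\sim N(0,I_d)$ and $\beta_r\sim\mathrm{Unif}[0,2\pi]$ are independent and stay fixed. The output weights are trained from zero by gradient descent on the square loss, with a sufficiently small step. They converge to the minimum-norm least squares solution. Denote the resulting network by $\widehat f_n$.

**Theorem 4.** *Let $d\ge1$ and $\mathbb EY^2<\infty$. Suppose that $\mathbb P(\|X_1-X_2\|\le r)=O(r^\gamma)$ as $r\downarrow0$, for some $\gamma>0$. If $N\ge n\log^2n$, then $\widehat f_n$ interpolates the training data with probability tending to one, and*

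$$\widehat f_n(X)-\eta(X)\to0\quad\text{in probability}.$$

*Consequently, if $Y$ takes values in a bounded interval, then $\widehat f_n$ clipped to that interval has vanishing MSE. If $Y\in\{0,1\}$, the risk of the classifier $1\{\widehat f_n>1/2\}$ tends to the Bayes risk.*

The proof is in Section E. The activation depends on none of $n$, $d$ and $\gamma$. The condition on $P$ allows bounded densities on $\mathbb R^d$ or on compact submanifolds of positive dimension, and it follows from assumption (D2) of Haas et al. (2023). The width is optimal up to $\log^2n$, since fitting arbitrary labels with the output layer requires $N\ge n$.

Haas et al. (2023) introduced the idea of creating a spike in the kernel by adding a high-frequency oscillation to the activation. They tune its frequency and amplitude to $n$, whereas $\psi$ serves all sample sizes at once.

## 4 Examples

The table applies Theorems 1 and 3 and Corollary 2, with $P=\nu$, $\eta\in\mathcal H$ and $a>0$.

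| Kernel or spectrum | Behavior of $\mathrm{MSE}(n)$ |
|---|---|
| $\omega(t)=O(t^\alpha)$ for some $\alpha>0$: Gaussian, Laplace, Matérn, ReLU NTK of fixed depth | does not vanish |
| $\lambda_k\asymp k^{-\alpha}$ with $\alpha>1$ | does not vanish |
| $\lambda_k\sim c/(k\log^{1+a}k)$ | $\sim a\sigma^2/\log n$ |
| $\lambda_k\sim c/\big(k\log k\,(\log\log k)^{1+a}\big)$ | $\sim a\sigma^2/(\log n\,\log\log n)$ |

The constants in the last two rows do not depend on the dimension. The last rate is faster than the rate $\sigma^2/\log n$ found by Mitra and Sire (2021) for the Hilbert kernel estimate.

There are also consistent tangent kernels. On the sphere, the activation $\psi$ has kernel $\kappa(z)=\sum_jj^{-4}e^{-m_j^2(1-z)}$, and its $\omega$ is slowly varying by (11) below. Use the mean-zero antiderivative of $\psi$ as the activation and train both layers. The resulting NTK is $(1+z)\kappa(z)$ plus a Lipschitz function of $z$, so it satisfies the criterion of Corollary 2.

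## 5 Conclusion

For invariant kernels in fixed dimension, interpolation is consistent exactly when the spectral tail varies slowly. This proves the criterion predicted under Gaussian design. The cost of using one kernel for all sample sizes is a rate that is at best nearly logarithmic. Two questions remain open: a criterion for kernels without A.2, and a finite-width guarantee when the hidden layer is trained as well.

## References

- Bartlett, Long, Lugosi and Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Barzilai and Shamir (2024). Generalization in kernel regression under realistic assumptions. *ICML*. arXiv:2312.15995.
- Beaglehole, Belkin and Pandit (2023). On the inconsistency of kernel ridgeless regression in fixed dimensions. *SIAM J. Math. Data Sci.*
- Belkin, Ma and Mandal (2018). To understand deep learning we need to understand kernel learning. *ICML*.
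- Bingham, Goldie and Teugels (1987). *Regular Variation*. Cambridge University Press.
- Buchholz (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.
- Devroye, Györfi and Krzyżak (1998). The Hilbert kernel regression estimate. *J. Multivariate Anal.*
- Forster and Warmuth (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.*
- Haas, Holzmüller, von Luxburg and Steinwart (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*. arXiv:2305.14077.
- Mallinar, Simon, Abedsoltan, Pandit, Belkin and Nakkiran (2022). Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting. *NeurIPS*.
- McRae, Karnik, Davenport and Muthukumar (2022). Harmless interpolation in regression and classification with structured features. *AISTATS*.
- Micchelli and Wahba (1981). Design problems for optimal surface interpolation. In *Approximation Theory and Applications*.
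- Mitra and Sire (2021). Parameter-free statistically consistent interpolation: dimension-independent convergence rates for Hilbert kernel regression. Preprint.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Radhakrishnan, Belkin and Uhler (2023). Wide and deep neural networks achieve consistency for classification. *PNAS*. arXiv:2204.14126.
- Rahimi and Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Rakhlin and Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Sollich and Halees (2002). Learning curves for Gaussian process regression: approximations and bounds. *Neural Comput.*
- Steinwart and Christmann (2008). *Support Vector Machines*. Springer.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wasilkowski and Woźniakowski (2007). The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.*
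- Zhou, Simon, Vardi and Srebro (2024). An agnostic view on the cost of overfitting in (kernel) ridge regression. *ICLR*.

# Appendix

Section A collects the tools. Sections B to E prove Theorem 1, Corollary 2, Theorem 3 and Theorem 4, in that order. Constants in $\lesssim$ and $O(\cdot)$ may depend on the model and on moment orders, but not on $n$. For a random variable $Z$, we write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

## A Preliminary Proposition

We use the following published results.

**Rosenthal's inequality** (Pinelis, 1994). For independent centered random elements $\xi_i$ of a Hilbert space and $q\ge2$,
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^q\le C_q\Big[\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^{q/2}+\sum_i\mathbb E\|\xi_i\|^q\Big].$$

**Matrix Chernoff bound** (Tropp, 2012). If $\xi_r\in\mathbb R^q$ are i.i.d., $\mathbb E\xi_r\xi_r^\top=I$ and $\|\xi_r\|^2\le b$, then for $0<\delta<1$,
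$$\mathbb P\Big(\Big\|\frac1N\sum_{r\le N}\xi_r\xi_r^\top-I\Big\|>\delta\Big)\le2q\,e^{-N\delta^2/(3b)}.$$

**Regular variation** (Bingham, Goldie and Teugels, 1987, Sections 1.5 and 1.7).

- Potter's bound: if $L$ has index $\alpha$ and $\varepsilon>0$, then $L(y)/L(x)\le2\max_\pm(y/x)^{\alpha\pm\varepsilon}$ for all large $x,y$.
- Karamata's theorem: for bounded slowly varying $L$, we have $\int_0^yL\sim yL(y)$. If $\sum_jL(j)/j<\infty$, then $L(k)=o\big(\sum_{j>k}L(j)/j\big)$.
- Tauberian theorem: for a positive monotone sequence $B(j)$, the function $t\sum_{j\ge0}B(j)(1-t)^j$ varies slowly at zero if and only if $B$ varies slowly. It is then asymptotic to $B(1/t)$.
- The generalized inverse of a nondecreasing function of index $1$ has index $1$.

Put $\varphi(x)=K(\cdot,x)$, and let $Q_n$ be the orthogonal projection of $\mathcal H$ onto $\{\varphi(X_1),\dots,\varphi(X_n)\}^\perp$. Define

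$$C_n(x,y)=\langle Q_n\varphi(x),Q_n\varphi(y)\rangle,\qquad c_n=C_n(X,X),\qquad a_n=\frac{\|C_n(\cdot,X)\|_{L^2(P)}^2}{c_n}.$$

Thus $C_n$ is the posterior covariance of a Gaussian process observed without noise. By A.1, $c_n>0$ almost surely. Moreover,

$$C_n(x,x)=\min_{w\in\mathbb R^n}\Big\|\varphi(x)-\sum_iw_i\varphi(X_i)\Big\|^2,\quad\text{attained at }w=W(x).\tag{2}$$

Hence $C_n(x,x)$ is nonincreasing in $n$, and it cannot increase when $K$ is replaced by a kernel $K'$ with $K-K'$ positive semidefinite.

Let $\Sigma=\mathbb E\,\varphi(X)\otimes\varphi(X)$ and $A_n=Q_n\Sigma Q_n$. The operator $A_n$ has the same nonzero eigenvalues as the integral operator $C_n$ on $L^2(P)$. Set $S_p(n)=\mathbb E\operatorname{tr}A_n^p$. We follow these traces as points are added one at a time, a recursion used for learning curves by Sollich and Halees (2002).

**Proposition 5.** *Each $S_p$ with $p\ge1$ is nonincreasing, and*

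$$V_{n+1}=(n+1)\,\mathbb E\frac{a_n}{c_n},\qquad\mathbb Ea_n=\mathbb Ec_n-\mathbb Ec_{n+1},\tag{3}$$

$$\mathbb E(c_na_n)=S_2(n),\qquad\mathbb E(c_na_n^p)\le S_{p+1}(n)\quad(p\ge1),\tag{4}$$

$$S_p(2n)\le\Big(\frac{p-1}{n}\Big)^{p-1}\mathbb Ec_n^p\quad(p\ge2).\tag{5}$$

*Proof.* Let $u=Q_n\varphi(X)/\sqrt{c_n}$, so that $a_n=\langle u,A_nu\rangle$. If $X$ is taken as the next sample point, then $Q_{n+1}=Q_n-u\otimes u$, and the weight function of this point is $C_n(\cdot,X)/c_n$. Exchangeability gives the first identity in (3). The second follows from $\operatorname{tr}A_n-\operatorname{tr}A_{n+1}=a_n$.

Averaging over $X$ gives $\mathbb E_X(c_n\,u\otimes u)=A_n$. Hence $S_{p+1}(n)=\mathbb E\big(c_n\langle u,A_n^pu\rangle\big)$, and Jensen's inequality yields (4).

The operator $A_{n+1}$ is the compression of $A_n$ to $u^\perp$. Summing $\langle y,A_ny\rangle^p\le\langle y,A_n^py\rangle$ over an orthonormal eigenbasis of this compression gives
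$$S_p(n)-S_p(n+1)\ge\mathbb E\langle u,A_n^pu\rangle.$$
For $m\ge n$, the inequalities of Jensen and Hölder therefore give
$$S_p(m)\le\|c_n\|_p\,\big(S_p(m)-S_p(m+1)\big)^{(p-1)/p}.$$
By convexity of $s\mapsto s^{-1/(p-1)}$,
$$S_p(m+1)^{-1/(p-1)}\ge S_p(m)^{-1/(p-1)}+\frac{\|c_n\|_p^{-p/(p-1)}}{p-1}.$$
Summing over $n\le m<2n$ proves (5). ∎

## B Proof of Theorem 1

### B.1 Brief Summary

The implication (a) ⇒ (b) is immediate. Step 1 splits the kernel at its $k$th eigenvalue. Steps 2 and 3 show that, under (c), $c_n/\Lambda_n\to1$ with all positive and negative moments bounded. Step 4 deduces (a) from Proposition 5. Step 5 proves (b) ⇒ (c): small weights force $c_n$ to be at least about $\Lambda_k+k\lambda_k$, while least squares shows that it is at most about $\Lambda_k$.

### B.2 Details

*Step 1: splitting the kernel.* Given $k$, let $\theta_j=1$ if $\lambda_j>\lambda_k$ and $\theta_j=0$ if $\lambda_j<\lambda_k$. On the eigenspace of $\lambda_k$, give $\theta_j$ the common value that makes $\sum_j\theta_j=k$. Define

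$$D(x,y)=\sum_j\theta_je_j(x)e_j(y),\qquad K^\sharp(x,y)=\sum_j(1-\theta_j)\lambda_je_j(x)e_j(y),$$

and $g_x=\int D(x,y)\varphi(y)\,d\nu(y)$. By A.2, for all $x,y$,

$$|D(x,y)|\le k,\qquad\int D(x,y)^2d\nu(y)\le k,\qquad\|\varphi(x)-g_x\|^2\le K^\sharp(x,x)=\Lambda_k.$$

The integral operator of $K^\sharp$ on $L^2(P)$ has norm at most $f_{\max}\lambda_k$.

*Step 2: lower tail.* Assume (c) in Steps 2 to 4. We use the rank argument of Micchelli and Wahba (1981). Let $c_n^\sharp$ be the analogue of $c_n$ for $K^\sharp$. Then $c_n^\sharp\le\min(c_n,\Lambda_k)$. Projecting out at most $n$ directions reduces the trace by at most $n$ times the operator norm. Therefore

$$\mathbb E(\Lambda_k-c_n)_+\le\mathbb E(\Lambda_k-c_n^\sharp)\le f_{\max}\,n\lambda_k.\tag{6}$$

Taking $k=n$ gives $\mathbb E(1-c_n/\Lambda_n)_+\to0$. Taking $k=Mn$ for an integer $M\ge1$ gives
$$\mathbb P(c_n\le\Lambda_{Mn}/2)\le2f_{\max}\,\rho_{Mn}/M\lesssim1/M.$$
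By Potter's bound, $\Lambda_{Mn}\gtrsim M^{-\varepsilon}\Lambda_n$ for each $\varepsilon>0$. So every moment of $\Lambda_n/c_n$ is bounded uniformly in $n$.

*Step 3: upper tail.* We apply Monte Carlo integration to the current residual, as in Wasilkowski and Woźniakowski (2007). For $k\le n$, let

$$Z_x=\frac1n\sum_{i=n+1}^{2n}\frac{D(x,X_i)}{f(X_i)}\,Q_n\varphi(X_i).$$

Given $X_1,\dots,X_n$, its mean is $Q_ng_x$. Also $Q_{2n}Z_x=0$. Rosenthal's inequality, Hölder's inequality and Step 1 bound the conditional expectation of $\|Z_x-Q_ng_x\|^{2p}$, for $p\ge1$, by a constant times

$$\big(n^{-p}k^{p-1}+n^{1-2p}k^{2p-2}\big)\int D(x,y)^2\,C_n(y,y)^p\,d\nu(y).$$

Integrate over $x$ and put $\xi=\|Z_X-Q_ng_X\|$. Since $Q_{2n}\varphi(x)=Q_{2n}(\varphi(x)-g_x)+Q_{2n}(Q_ng_x-Z_x)$, we obtain

$$\sqrt{c_{2n}}\le\sqrt{\Lambda_k}+\xi,\qquad\|\xi\|_{2p}\le B_p\sqrt{k/n}\;\|\sqrt{c_n}\|_{2p},\tag{7}$$

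where $B_p$ depends only on $p$, $f_{\min}$ and $f_{\max}$.

Let $t_n=\|\sqrt{c_n/\Lambda_n}\|_{2p}$ and $k=\lfloor\delta n\rfloor$, with $\delta<1$ and $B_p\sqrt\delta<1/2$. By (7) and slow variation,
$$\max(t_{2n},t_{2n+1})\le(1+o(1))\big(1+B_p\sqrt\delta\,t_n\big).$$
Thus $t_n$ is bounded and $\limsup t_n\le(1-B_p\sqrt\delta)^{-1}$. Letting $\delta\downarrow0$ gives $\limsup t_n\le1$. Together with Step 2, this shows that $c_n/\Lambda_n\to1$ in $L^1$, with all positive and negative moments bounded.

*Step 4: the variance vanishes.* Write $\tau=\Lambda_n$. By (5) and Step 3, and then by (4) and Step 2,

$$S_p(n)\lesssim\frac{\tau^p}{n^{p-1}}\quad(p\ge2),\qquad\mathbb Ea_n^p\le\big(S_{2p+1}(n)\,\mathbb Ec_n^{-1}\big)^{1/2}\lesssim\Big(\frac\tau n\Big)^p\quad(p\ge1).\tag{8}$$

By (3), the sum of $\mathbb Ea_m$ over $\lfloor n/2\rfloor\le m<n$ equals $\mathbb Ec_{\lfloor n/2\rfloor}-\mathbb Ec_n=o(\tau)$. Hence $\mathbb Ea_m=o(\tau/n)$ for some $m$ in this range. For that $m$,

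$$\mathbb E(c_na_n)=S_2(n)\le S_2(m)\le(\mathbb Ea_m)^{1/2}\big(\mathbb E\,c_m^2a_m\big)^{1/2}=o(\tau^2/n).$$

Since $c_n/\tau\to1$, it follows that $na_n/c_n\to0$ in probability. This sequence is bounded in $L^2$ by (8) and Step 2, so its mean tends to zero. By (3), $V_n\to0$. Finally, if $\mathrm{Var}(Y\mid X)\le\sigma^2$, then (2) gives
$$\mathrm{MSE}(n)\le\|\eta\|_{\mathcal H}^2\,\mathbb Ec_n+\sigma^2V_n\to0.$$

*Step 5: necessity.* Assume (b). Let $\epsilon_i'$ be an independent copy of the noise and put $\zeta_i=\epsilon_i-\epsilon_i'$. Subtracting the two estimators gives $\sum_iW_i(X)\zeta_i\to0$ in probability.

For a fixed vector $w$, the inequalities of Jensen and Khintchine give $\mathbb E|\sum_iw_i\zeta_i|\gtrsim\|w\|$. The second moment is a constant times $\|w\|^2$. By the Paley–Zygmund inequality, $\mathbb P(|\sum_iw_i\zeta_i|\ge c\|w\|)\ge c$ for some $c>0$ independent of $w$. Hence $\|W(X)\|\to0$ in probability.

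Fix $\delta\in(0,1)$ and let $k=\lceil\delta n\rceil$. Consider the kernel $\widetilde K(x,y)=\sum_j\min(\lambda_j,\lambda_k)e_j(x)e_j(y)$, with feature map $\widetilde\varphi$. Its diagonal is $T=\Lambda_k+k\lambda_k$, and
$$\int\widetilde K(x,y)^2d\nu(y)\le\lambda_kT\le T^2/k.$$
Thus $\sum_i\widetilde K(X,X_i)^2=O_P(T^2)$, and so $\sum_iW_i(X)\widetilde K(X,X_i)=o_P(T)$. Since $K-\widetilde K$ is positive semidefinite, taking the inner product with $\widetilde\varphi(X)$ gives

$$c_n\ge\Big\|\widetilde\varphi(X)-\sum_iW_i(X)\widetilde\varphi(X_i)\Big\|^2\ge\frac{(T-o_P(T))^2}{T}=(1-o_P(1))(1+\rho_k)\Lambda_k.\tag{9}$$

For the opposite bound we use leverage and exchangeability, as in Forster and Warmuth (2002). Order the basis inside each eigenspace so that $\mathbb Ee_j(X)^2$ is nonincreasing. These numbers average to one over the eigenspace by A.2, so $\sum_{j>k}\lambda_j\mathbb Ee_j(X)^2\le\Lambda_k$.

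Put $X_0=X$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the span of the vectors $(e_j(X_i))_{i=0}^n$ with $j\le k$. Let $\Gamma'$ be the Gram matrix of $\sum_{j>k}\lambda_je_j(x)e_j(y)$ at $X_0,\dots,X_n$. The zeroth column of $I-\Pi$ is orthogonal to these $k$ vectors, and its zeroth entry is $1-\Pi_{00}$. By (2),
$$(1-\Pi_{00})^2c_n\le\big[(I-\Pi)\Gamma'(I-\Pi)\big]_{00}.$$
By exchangeability, the right side has mean at most $\mathbb E\operatorname{tr}\Gamma'/(n+1)\le\Lambda_k$, and $\mathbb E\Pi_{00}\le k/(n+1)$.

Since $0\le\Pi_{00}\le1$, combining these facts with (9) and Jensen's inequality yields
$$(1-\delta)^2\limsup_n\big(1+\rho_{\lceil\delta n\rceil}\big)\le1.$$
The index $\lceil\delta n\rceil$ runs through all positive integers. Letting $\delta\downarrow0$ proves (c). ∎

## C Proof of Corollary 2

Almost surely $|X_i^\top X_j|<1$ for $i\ne j$, so the Gram matrix of $(x^\top y)^m$ tends to the identity as $m\to\infty$. This verifies invertibility in A.1.

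Put $B(t)=\sum_{m>t}b_m$. Then $\omega(t)=t\sum_{j\ge0}B(j)(1-t)^j$. Since $\omega$ is monotone near zero, the stated condition is equivalent to its slow variation. By the Tauberian theorem, it suffices to compare $B$ with $\Lambda$.

The kernel $(x^\top y)^m$ has trace one, and its operator norm is at most $\int|x^\top y|^md\nu(y)\le Cm^{-d/2}$. Keeping only the terms with $m>t$ gives
$$\Lambda_k\ge B(t)\big(1-Ckt^{-d/2}\big).$$

Next, expand $z^m=\sum_\ell q_{m\ell}P_\ell(z)$ in Gegenbauer polynomials with $P_\ell(1)=1$. Here $q_{m\ell}\ge0$ is the trace of this kernel on the harmonics of degree $\ell$. Since $P_\ell'(1)=\ell(\ell+d-1)/d$, differentiating at $z=1$ gives $\sum_\ell q_{m\ell}\ell^2\le dm$. The trace on degrees above $\ell$ is thus at most $\min(1,dm/\ell^2)$. The harmonics of degree at most $\ell$ span a space of dimension $O(\ell^d)$. Hence, for some $c>0$ and all large $k$,
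$$\Lambda_k\le\sum_mb_m\min(1,m/y)=\frac1y\int_0^yB(t)\,dt,\qquad y=ck^{2/d}.$$

Suppose that $B$ varies slowly. Use the lower bound with $t=Mk^{2/d}$ and $M$ large, and apply Karamata's theorem to the upper bound. This gives $\Lambda_k\sim B(k^{2/d})\sim\omega(k^{-2/d})$, so (c) holds.

Conversely, suppose that $L(t)=\Lambda_{\lceil t^{d/2}\rceil}$ varies slowly. The lower bound with $k=\lceil\delta t^{d/2}\rceil$ and $\delta\downarrow0$ gives $B(t)\le(1+o(1))L(t)$. Splitting the integral in the upper bound at $\delta y$ then gives
$$(1-o(1))L(y)\le(\delta+o(1))L(y)+B(\delta y).$$
Thus $\liminf B/L\ge1-\delta$ for every $\delta>0$. Hence $B\sim L$ varies slowly. ∎

## D Proof of Theorem 3

### D.1 Lower Bound

Write $X'=X_{n+1}$ and
$$\chi_n=\frac{C_n(X,X')^2}{C_n(X,X)\,C_n(X',X')}.$$
The rank-one update of $Q_n$ gives $c_{n+1}=c_n(1-\chi_n)$, so $\chi_n<1$ almost surely. By the arithmetic–geometric mean inequality, symmetry and (3),
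$$\mathbb E\chi_n\le\mathbb E\frac{C_n(X,X')^2}{C_n(X',X')^2}=\frac{V_{n+1}}{n+1}.$$
If $\sum_nV_n/n$ were finite, then $\sum_n\chi_n$ would be finite almost surely, and $c_n$ would have a positive limit. But $c_n\le\min_{i\le n}\|\varphi(X)-\varphi(X_i)\|^2\to0$ almost surely, by continuity of $K$. This proves (i).

### D.2 Exact Constant

We replace the sample points one at a time by observations in white noise, for which all traces are explicit.

*Step 1: consequences of regular variation.* By Karamata's theorem (c) holds, and $\rho_k$ is slowly varying. Write $\tau=\Lambda_n$, $\rho=\rho_n$ and $v=k_n/n$. Since $\Lambda_n/n=\lambda_n/\rho$, Potter's bound gives $v\ge\rho^2$ for large $n$.

We also have $\log(\Lambda_{j-1}/\Lambda_j)\le\rho_j/j$. For $\rho^6n\le j\le2\rho^{-6}n$, Potter's bound gives $\rho_j\lesssim\rho^{1/2}$. Since $\rho^{1/2}\log(1/\rho)\to0$, it follows that $\Lambda_j\sim\tau$ uniformly in this range.

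The counting function $k(s)=\#\{j:\lambda_j>1/s\}$ has index $1$, and $k_n=k(n/\tau)$. By dominated convergence with Potter's bound,

$$\sum_j\Big(\frac{s\lambda_j}{1+s\lambda_j}\Big)^2=\int_0^\infty k(s/u)\frac{2u\,du}{(1+u)^3}\sim k(s)\int_0^\infty\frac{2\,du}{(1+u)^3}=k(s).$$

*Step 2: a hybrid covariance.* For $s\ge0$, let $R_{m,s}$ be the reproducing kernel of
$$\{g\in\mathcal H:g(X_1)=\dots=g(X_m)=0\}$$
under the squared norm $\|g\|_{\mathcal H}^2+s\|g\|_{L^2(P)}^2$. As an operator, $R_{m,s}=C_m(I+sC_m)^{-1}$. Its diagonal is nonincreasing in $m$ and $s$, and is monotone in the kernel. For fixed $s$, Proposition 5 applies with $R_{0,s}$ in place of $K$. Define
$$F(m,s)=\mathbb E\operatorname{tr}R_{m,s},\qquad G(m,s)=\mathbb E\operatorname{tr}R_{m,s}^2=-\partial_sF(m,s).$$

We claim that, uniformly for $n/4\le m+s\tau\le4n$,

$$F(m,s)-F(m+1,s)=(1+o(1))\frac{G(m,s)}\tau+o\Big(\frac{v\tau}n\Big).\tag{10}$$

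Put $r=R_{m,s}(X,X)$ and $a=\|R_{m,s}(\cdot,X)\|_{L^2(P)}^2/r$. The left side of (10) is $\mathbb Ea$, and $G(m,s)=\mathbb E(ra)$.

The argument for (6), together with $x/(1+sx)\ge x-sx^2$, gives for $k\ge n$
$$\mathbb E(\Lambda_k-r)_+\le(m+s\Lambda_k)\lambda_k\le4n\lambda_k.$$
As before, all moments of $\tau/r$ are bounded. Taking $k=\lceil\rho^{-6}n\rceil$ gives $\mathbb P(r<(1-\delta)\tau)=O(\rho^6)$ for each fixed $\delta>0$.

For the upper tail, take $k=\lceil\rho^6n\rceil$ and distinguish two cases.

- If $m\ge n/8$, use $r\le c_m$ and (7) with $\lfloor m/2\rfloor$ in place of $n$. Markov's inequality gives $\mathbb P(r>(1+\delta)\tau)=O(\rho^6)$. Also $\mathbb E\operatorname{tr}R_{m,s}^p\le S_p(m)$.
- If $m<n/8$, then $s\ge n/(8\tau)$. Hence $r\le R_{0,s}(X,X)\le\Lambda_k+k/s=(1+o(1))\tau$, and $\|R_{m,s}\|\le8\tau/n$.

In both cases $\|r\|_p\lesssim\tau$ and $\mathbb E\operatorname{tr}R_{m,s}^p\lesssim\tau^p/n^{p-1}$ for $p\ge2$. As in (8), $\|a\|_p\lesssim\tau/n$.

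By Cauchy–Schwarz, the event $\{|r/\tau-1|>\delta\}$ contributes $O(\rho^3\tau/n)=o(v\tau/n)$ to each of $\mathbb Ea$, $\mathbb E(ra)/\tau$ and $\tau\,\mathbb E(a/r)$. Outside this event, the three integrands agree up to a factor $1+O(\delta)$. This proves (10). With $m=n$ and $s=0$, it also gives
$$V_{n+1}=(1+o(1))\frac{n\,G(n,0)}{\tau^2}+o(v).$$

*Step 3: replacement.* Fix $t\in[1/2,2]$ and $\delta\in(0,1/4)$. Let $M=\lfloor tn\rfloor$ and $h=(1\pm\delta)/\tau$. Since $\partial_s^2F=2\,\mathbb E\operatorname{tr}R_{m,s}^3$ is nonincreasing in $s$,
$$F(m,s)-F(m,s+h)=hG(m,s)+O(\tau/n^2).$$
The error is $o(v\tau/n)$ because $nv\to\infty$. Subtracting (10) gives
$$F(m+1,s)-F(m,s+h)=(\pm\delta+o(1))\frac{G(m,s)}\tau+o\Big(\frac{v\tau}n\Big).$$
Sum over $0\le m<M$ with $s=(M-m-1)h$. All these pairs lie in the range of (10). Since $G\ge0$,
$$F\Big(0,\frac{(1+\delta)M}\tau\Big)-o(v\tau)\le F(M,0)\le F\Big(0,\frac{(1-\delta)M}\tau\Big)+o(v\tau).$$

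By Step 1, $G(0,s)\sim k(s)/s^2$. Integrating in $s$ gives $F(0,n/\tau)-F(0,un/\tau)=v\tau(\log u+o(1))$, locally uniformly in $u>0$. Letting $\delta\downarrow0$, we conclude that
$$F(n,0)-F(\lfloor tn\rfloor,0)=v\tau(\log t+o(1)).$$

*Step 4: conclusion.* Sum (10) at $s=0$ between $n$ and $\lfloor tn\rfloor$, and use that $G(m,0)$ is nonincreasing in $m$. This gives
$$\liminf\frac{nG(n,0)}{v\tau^2}\ge\frac{\log t}{t-1}\quad(t>1),\qquad\limsup\frac{nG(n,0)}{v\tau^2}\le\frac{\log t}{t-1}\quad(t<1).$$
Letting $t\to1$ and using Step 2 yields $V_{n+1}\sim v$. Since $k_{n+1}\sim k_n$, we get $V_n\sim k_n/n$.

The remaining part of the MSE is
$$\mathbb E\langle\eta,A_n\eta\rangle\le\|\eta\|_{\mathcal H}^2\,S_2(n)^{1/2}=O(n^{-1/2}).$$
This is $o(v)$, because $v\ge\rho_n^2$ and $\rho_n$ varies slowly. ∎

## E Proof of Theorem 4

*Step 1: the Gram matrix.* Distinct integer frequencies are orthogonal under the uniform bias. As for random Fourier features (Rahimi and Recht, 2007),
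$$K(x,y):=\mathbb E\,\psi(w^\top x+\beta)\psi(w^\top y+\beta)=\sum_jj^{-4}e^{-m_j^2\|x-y\|^2/2}.$$
Put
$$\Delta(r)=\sum_jj^{-4}\big(1-e^{-m_j^2r^2/2}\big),\qquad T(t)=\sum_{j:m_j\ge t}j^{-4}\sim\tfrac13(\log_2\log t)^{-3}.$$
We have $(1-e^{-1/(2r^2)})\,T(r^{-2})\le\Delta(r)\le T(r^{-1/2})+r$. Therefore

$$\Delta(r)\sim\tfrac13\big(\log_2\log(1/r)\big)^{-3}\qquad(r\downarrow0).\tag{11}$$

With $\tau=T(n)$, both $T(n^q)$ and $\Delta(n^{-q})$ are asymptotic to $\tau$ for every fixed $q>0$.

Put $(X_0,Y_0)=(X,Y)$. Let $\Gamma$ be the Gram matrix of $K$ at $X_0,\dots,X_n$, and let $\widehat\Gamma$ be its empirical version averaged over the $N$ hidden units. With probability $1-O(1/n)$, all pairwise distances exceed $n^{-3/\gamma}$. Each Gaussian component with $m_j\ge n^{1+3/\gamma}$ then has off-diagonal entries at most $e^{-n^2/2}$. Hence $\Gamma\succeq(1-o(1))\tau I$.

On this event, since $|\psi|\le3$, the vectors $\Gamma^{-1/2}\big(\psi(w_r^\top X_i+\beta_r)\big)_{i=0}^n$ have squared norm $O(n/\tau)$. Apply the matrix Chernoff bound conditionally on the inputs, with $\delta_n=(\log n)^{-1/4}$ and $N\ge n\log^2n$. With probability tending to one,
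$$(1-\delta_n)\Gamma\preceq\widehat\Gamma\preceq(1+\delta_n)\Gamma.$$
Let $E$ be the event that both this and the separation hold. It is invariant under permutations of the $n+1$ points, and on $E$ the network interpolates.

*Step 2: comparison with nearest neighbors.* On $E$, write $\widehat f_n(X)=\sum_i\widehat W_iY_i$ and $z=(1,-\widehat W)$. By (2), $z$ minimizes $z^\top\widehat\Gamma z$ subject to $z_0=1$. Denote the minimum by $\widehat c$. Then $\widehat\Gamma z=(\widehat c,0,\dots,0)^\top$.

Fix an integer $k$. The $k$ nearest neighbors $X_{(1)},\dots,X_{(k)}$ of $X$ lie within distance $n^{-1/(2d)}$ with probability tending to one. To see this, partition a large ball into $O(\sqrt n)$ cells of that diameter. By exchangeability, $X$ lies in a cell containing at most $k$ of the $n+1$ points with probability $O(k/\sqrt n)$. The mass outside the ball can be made arbitrarily small.

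Compare $\widehat W$ with equal weights on these neighbors. With probability tending to one,
$$\frac{\widehat c}{1+\delta_n}\le\frac2k\sum_{i\le k}\Delta(\|X-X_{(i)}\|)-\frac1{k^2}\sum_{i\ne j}\Delta(\|X_{(i)}-X_{(j)}\|)\le\Big(1+\frac1k+o(1)\Big)\tau.$$
On the other hand, Step 1 gives $\widehat c\ge(1-o(1))\,\tau\,(1+\|\widehat W\|^2)$. Since $k$ is arbitrary, $\|\widehat W\|\to0$ and $\widehat c/\tau\to1$ in probability.

*Step 3: arbitrary responses.* The space $\mathcal H$ contains the space of a Gaussian kernel, which is dense in $L^2(P)$ for every probability measure $P$ on $\mathbb R^d$ (Steinwart and Christmann, 2008, Theorem 4.63). Given $\varepsilon>0$, truncate and conditionally recenter $Y-\eta(X)$ to write
$$Y=g(X)+\zeta+U.$$
Here $g\in\mathcal H$, $\zeta$ is bounded with $\mathbb E(\zeta\mid X)=0$, and both $\mathbb EU^2$ and $\mathbb E(g(X)-\eta(X))^2$ are at most $\varepsilon$. We treat the three terms separately.

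First,
$$\Big|g(X)-\sum_i\widehat W_ig(X_i)\Big|\le\|g\|_{\mathcal H}\,(z^\top\Gamma z)^{1/2}\to0\quad\text{in probability}.$$

Second, given the inputs and hidden parameters, $\sum_i\widehat W_i\zeta_i$ is centered with variance $O(\|\widehat W\|^2)$. It therefore tends to zero in probability.

Third, with $\mathbf U=(U_0,\dots,U_n)$ we have $U_0-\sum_i\widehat W_iU_i=\widehat c\,(\widehat\Gamma^{-1}\mathbf U)_0$. By exchangeability,
$$\mathbb E\big[1_E\,(\widehat\Gamma^{-1}\mathbf U)_0^2\big]=\frac{\mathbb E\big[1_E\,\|\widehat\Gamma^{-1}\mathbf U\|^2\big]}{n+1}\lesssim\frac{\varepsilon}{\tau^2}.$$
So on $E\cap\{\widehat c\le2\tau\}$, the sum $\sum_i\widehat W_iU_i$ has second moment $O(\varepsilon)$, with a constant independent of $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ proves convergence in probability.

The claim for the clipped network follows by bounded convergence. For $Y\in\{0,1\}$, the excess classification risk is at most twice the $L^1$ error of the network clipped to $[0,1]$, so it vanishes as well. ∎

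*Proof of Remark 1.* Take $k=n^2$ in Step 1 of Section B. Since $\int K^\sharp(x,y)^2d\nu(y)\le\lambda_k\Lambda_k$, the off-diagonal part of the Gram matrix of $K^\sharp$ at $X_0,\dots,X_n$ has expected squared Frobenius norm $O(n^2\lambda_k\Lambda_k)=o(\Lambda_k^2)$. Hence the Gram matrix $\Gamma$ of $K$ satisfies $\Gamma\succeq(\Lambda_k/2)I\succeq c\Lambda_nI$ with probability tending to one. Section B gives $\|W(X)\|\to0$ and $c_n/\Lambda_n\to1$ in probability. Step 3 above now applies with $\widehat\Gamma=\Gamma$, $\tau=\Lambda_n$ and $E=\{\Gamma\succeq c\tau I\}$. ∎
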